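# Minimax Prior Learning in Darcy Flow: Pooling and Saturation of Historical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a prior for the log-permeability in Darcy flow can be learned from $n$ historical datasets. Each dataset consists of $m$ noisy pressure values at uniformly random points and is generated by its own unobserved coefficient. The source term is positive, and the law of the coefficients is an arbitrary probability measure on a Hölder ball of non-integer order $\alpha>d+1$, where $d$ is the dimension. We estimate the mean and covariance of this law at interior points, and the posterior mean for a new task with a fixed number of interior sensors, at the pointwise rate
$$n^{-1/2}+\big(m\min\{n,m^{\alpha}\}\big)^{-\alpha/(2\alpha+4+d)},$$
up to a power of $\log m$ in the saturated range. When the domain and source are smooth and some admissible pressure has a single, nondegenerate critical point, this rate is minimax in worst-case pointwise risk for the mean and the posterior mean, up to powers of $\log m$ and $\log n$ in that range. Thus about $m^\alpha$ different media can be pooled as if they were one, apart from the sampling error $n^{-1/2}$, and further tasks help at most logarithmically. Under the same conditions with $d\ge2$, no finite $m$ identifies the prior mean.

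## 1 Introduction

Bayesian inversion for partial differential equations (PDEs) needs a prior on a function space (Stuart, 2010). When many related inverse problems have been encountered before, the natural prior is the law of their unknown coefficients, called the *environment*. These coefficients are never seen, so the environment has to be inferred from sparse, noisy and indirect data.

Jia, Meng, Xu and Yao (2023) formulated this problem in infinite dimensions. They proved a PAC-Bayesian bound and used it to learn Gaussian priors for Darcy flow from $n$ tasks with $m$ sensors each. Their bound compares a predictive loss with its empirical version, and they leave oracle bounds open. It does not say how close a learned prior can be to the environment, or whether more tasks can compensate for few sensors. Akyildiz et al. (2024) and Vadeboncoeur et al. (2025) developed other algorithms for calibrating priors from indirect data. Cârstea (2026) showed that finitely many moments of a random Dirichlet-to-Neumann map need not determine the mean coefficient. To our knowledge, the minimax rate in $(n,m)$ has not been determined for the Darcy problem. Two lines of research bear on it.

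The first concerns a single task. Richter (1981) recovered the permeability by integrating along the gradient flow of the pressure. Convergence rates were obtained by Nickl et al. (2020), Giordano and Nickl (2020), and Giordano and Szabó (2026). The last paper also reports a faster local minimax rate due to Reiß and Wang. Liu et al. (2026) studied minimax estimation of linear functionals. Such results bound the error of an average of $n$ reconstructions by $n^{-1/2}$ plus the single-task error, which cannot be of smaller order than $m^{-1/2}$.

The second is functional data analysis. The mean and covariance of directly observed random curves can be estimated consistently with $m$ fixed (Yao et al., 2005), and there is one transition between sparse and dense sampling (Cai and Yuan, 2011). Nonlinear targets behave differently, as the incidental parameter problem shows (Neyman and Scott, 1948). For example, three sampling regimes were recently found for Wasserstein barycenters (arXiv:2612.35086). The bias in estimating a smooth functional can be reduced by higher-order expansions (Nemirovski, 2000; Robins et al., 2008; Koltchinskii and Zhilova, 2021). The Darcy inverse map does not fit directly into that theory, because each term of its expansion loses a further derivative.

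### 1.1 Our contribution

We consider a positive source and an arbitrary environment on a Hölder ball of non-integer order $\alpha>d+1$. Put $\gamma=\alpha/(2\alpha+4+d)$.

1. We estimate the environment average of any smooth function of finitely many interior values of the coefficient and the pressure, with error
$$n^{-1/2}+(nm)^{-\gamma}+m^{-(\alpha+1)\gamma}(\log m)^C.$$
This covers the prior mean and covariance. It also yields an oracle inequality for a new task with a fixed number of interior sensors. The exponent $(\alpha+1)\gamma$ grows like $\alpha/2$, while single-task exponents are at most $1/2$.

2. Under a geometric condition (Assumption 2.3), all three terms are necessary in worst-case pointwise risk, for both the prior mean and the posterior mean. The first two are sharp up to constants and the third up to powers of $\log m$ and $\log n$. Learning therefore saturates at about $m^\alpha$ tasks.

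3. Under the same condition with $d\geq2$, two environments with different means can generate identically distributed data, for every $m$.

The saturation has a geometric cause. One dataset locates the flow lines of its pressure to within about $\delta=m^{-(\alpha+1)/(2\alpha+4+d)}$. Features of the pressure wider than $\delta$ can be transported along these lines and averaged over tasks, even when no single dataset detects them. Narrower features cannot be placed relative to the flow, and they change the coefficient by $\delta^\alpha$.

Several tools are borrowed. Estimating Taylor terms by products over independent batches follows Nemirovski (2000), and truncating such products along a hyperbola follows Robins et al. (2008). The commutator estimate is a Hölder version of the one in DiPerna and Lions (1989). The saturation bound uses the moment matching method of Lepski et al. (1999).

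Section 2 states the main theorems, and Section 3 applies them to priors and posterior means. Section 4 constructs the estimator. Section 5 discusses what remains open. Auxiliary results and proofs are in Appendices A and B.

## 2 Minimax Theory of Prior Learning

### 2.1 Statistical formulation

For a log-permeability $u$, let the pressure $w_u$ solve
$$-\nabla\cdot(e^u\nabla w_u)=f\ \text{ in }\Omega,\qquad w_u=0\ \text{ on }\partial\Omega. \tag{1}$$

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz, and $\Omega_0\subset\Omega$ is nonempty and compact. The number $\alpha>d+1$ is not an integer, and $R,\sigma>0$. The source satisfies $f\in C^\alpha(\mathbb R^d)$ and $\inf_\Omega f>0$.

Let $\mathcal U\subset C(\overline\Omega)$ consist of the restrictions of functions with $\|u\|_{C^\alpha(\mathbb R^d)}\le R$. An environment is a Borel probability measure $\mathscr E$ on $\mathcal U$. We observe $S_i=\{(X_{ij},Y_{ij})\}_{j=1}^m$ for $i=1,\dots,n$, where
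$$Y_{ij}=w_{u_i}(X_{ij})+\sigma\epsilon_{ij},\qquad u_i\sim\mathscr E,\quad X_{ij}\sim\mathrm{Unif}(\Omega),\quad\epsilon_{ij}\sim\mathcal N(0,1),$$
and all $u_i,X_{ij},\epsilon_{ij}$ are independent.

Estimators and constants may depend on the objects in the assumptions. We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ for one up to a factor $C(\log m)^C$. Balls are denoted by $\mathbb B(x,\rho)$, and $\bar\alpha=\lceil\alpha\rceil$.

### 2.2 Upper bound

For $x_1,\dots,x_r\in\Omega_0$ and $\Phi\in C^{\bar\alpha+1}(\mathbb R^{2r})$, define
$$F(u)=\Phi\big(u(x_1),\dots,u(x_r),w_u(x_1),\dots,w_u(x_r)\big). \tag{2}$$
Let $\|\Phi\|$ be the $C^{\bar\alpha+1}$ norm on $[-C,C]^{2r}$, where $C$ is a sufficiently large constant.

**Theorem 2.2.** *Under Assumption 2.1, for all $n,m\ge1$ there is an estimator $\widehat F$ such that*
$$\sup_{\mathscr E}\Big(\mathbb E\Big|\widehat F-\int F\,d\mathscr E\Big|^2\Big)^{1/2}\le C_r\|\Phi\|\,\overline\varepsilon_{n,m},$$
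*where*
$$\overline\varepsilon_{n,m}=n^{-1/2}+(nm)^{-\gamma}+m^{-(\alpha+1)\gamma}\log^C(em).$$
*The constants are uniform over $x_1,\dots,x_r\in\Omega_0$.*

No condition is placed on the number or type of the critical points of the pressures.

### 2.3 Lower bounds

**Assumption 2.3.** The boundary $\partial\Omega$ and the source $f$ are smooth. There is a smooth $u_*$ with $\|u_*\|_{C^\alpha(\mathbb R^d)}<R$ whose pressure $w_*$ has exactly one critical point $x_*$. This point is nondegenerate and belongs to $\Omega_0$.

**Remark 2.4.** For an ellipsoid with centre in $\Omega_0$ and a constant source, the assumption holds with $u_*=0$ for every $R>0$. It also holds for all large $R$ whenever $\overline\Omega$ is diffeomorphic to a closed ball and $f$ is smooth. In that case, pull back $1-|x|^2$ to obtain $w_*$ with its maximum in $\Omega_0$, and put $e^{u_*}=\mathcal Sf$ as in the proof of Lemma A.4.

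**Theorem 2.5.** *Under Assumptions 2.1 and 2.3, for all $n,m\ge1$,*
$$\inf_{\widehat\mu}\sup_{\mathscr E}\Big(\mathbb E\Big|\widehat\mu-\int u(x_*)\,\mathscr E(du)\Big|^2\Big)^{1/2}\gtrsim\underline\varepsilon_{n,m},$$
*where the infimum is over all estimators and*
$$\underline\varepsilon_{n,m}=n^{-1/2}+(nm)^{-\gamma}+m^{-(\alpha+1)\gamma}\log^{-\alpha}(en).$$

**Remark 2.6.** The two theorems agree up to constants when $n\le m^\alpha/\log^{C}(em)$. Ignoring logarithms, they give three regimes.

| Number of tasks | Minimax error | Comparable experiment |
|---|---|---|
| $n\le m^{2\alpha/(4+d)}$ | $n^{-1/2}$ | the $n$ coefficients are observed exactly |
| $m^{2\alpha/(4+d)}\le n\le m^\alpha$ | $(nm)^{-\gamma}$ | one medium is measured $nm$ times |
| $n\ge m^\alpha$ | $m^{-(\alpha+1)\gamma}$ | one medium is measured $m^{\alpha+1}$ times |

For $d=2$ and $\alpha=9/2$, one dataset determines its own coefficient at $x_*$ no better than $m^{-0.3}$ in the worst case. Yet the prior mean is learned at the parametric rate up to $n=m^{3/2}$, and the error keeps decreasing until it reaches $m^{-1.65}$.

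An obstruction remains even with infinitely many tasks.

**Theorem 2.7.** *Let Assumptions 2.1 and 2.3 hold, with $d\ge2$, and let $x\in\Omega\setminus\{x_*\}$. For every $m$, there are two finitely supported environments under which $S_1$ has the same law and $u(x)$ has different means. This is also true for noiseless measurements.*

## 3 Learning Priors and Prediction Functions

### 3.1 Mean and covariance

A Gaussian prior matched to the environment is specified by the mean $\mu_{\mathscr E}(x)$ and the covariance $c_{\mathscr E}(x,x')$ of $u\sim\mathscr E$.

**Corollary 3.1.** *Under Assumption 2.1, there are estimators $\widehat\mu$ and $\widehat c$ such that*
$$\sup_{\mathscr E}\sup_{x,x'\in\Omega_0}\mathbb E\Big[|\widehat\mu(x)-\mu_{\mathscr E}(x)|^2+|\widehat c(x,x')-c_{\mathscr E}(x,x')|^2\Big]\lesssim\overline\varepsilon_{n,m}^{\,2}.$$

Integration gives the same bound for the mean in $L^2(\Omega_0)$, and for the covariance operator on that space in Hilbert–Schmidt norm.

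### 3.2 An oracle inequality for a new task

Fix sensors $x_1,\dots,x_r\in\Omega_0$. An independent new task has coefficient $u\sim\mathscr E$ and data $Y_j=w_u(x_j)+\sigma\epsilon_j$ for $j\le r$. An oracle who knows $\mathscr E$ estimates $u(x)$ by $\mathbb E[u(x)\mid Y]$. For a prediction function $\widehat\tau:\mathbb R^r\to\mathbb R$ learned from $S_1,\dots,S_n$, define
$$\mathrm{Reg}_x(\widehat\tau,\mathscr E)=\mathbb E|\widehat\tau(Y)-u(x)|^2-\mathbb E\big|\mathbb E[u(x)\mid Y]-u(x)\big|^2 .$$

**Corollary 3.2.** *Under Assumption 2.1, for each $x\in\Omega_0$ there is $\widehat\tau$ with*
$$\sup_{\mathscr E}\mathrm{Reg}_x(\widehat\tau,\mathscr E)\le C_r\overline\varepsilon_{n,m}^{\,2}.$$
*If Assumption 2.3 also holds, every $\widehat\tau$ satisfies $\sup_{\mathscr E}\mathrm{Reg}_{x_*}(\widehat\tau,\mathscr E)\ge c_r\underline\varepsilon_{n,m}^{\,2}$.*

**Remark 3.3.** The loss concerns the coefficient, although no coefficient is observed in training. The oracle is optimal among all functions of $Y$, including the posterior means produced by data-dependent priors.

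## 4 Learning Algorithm

We construct from one dataset a statistic with very small bias and controlled, possibly large, variance. The final estimator averages it over tasks. Fix a task, write $a=e^u$ and $w=w_u$, and set
$$K=m^{1/(2\alpha+4+d)},\quad\kappa=2+\tfrac d2,\quad\delta=K^{-\alpha-1},\quad\lambda_\ell=2^{-\ell}/K,\quad N=\lceil\log m\rceil .$$
Note that $m^{-1/2}=K^{-\alpha-\kappa}$. The number $L$ of refinement levels satisfies, for a large constant $A$,
$$(\log m)^A\le2^L\le K^\alpha(\log m)^{-A}. \tag{3}$$

### 4.1 Batches and pilot estimates

Let $H$ be a radial kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\bar\alpha+2$. We require $\|D^jH\|_\infty\le C^{j+1}(j!)^2$ for all $j$. A suitable polynomial in $|y|^2$ times $\exp\{-1/(1-|y|^2)\}$ has these properties. Write $H_q=q^dH(q\,\cdot)$.

Take the compact set $\Omega_1$ of Lemma A.1 and a cutoff $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one near $\Omega_1$. Put $W=\chi w$ and $W_q=H_q*W$. A batch $I$ of observations gives unbiased estimates of these functions:
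$$Z=\frac{|\Omega|}{|I|}\sum_{j\in I}\chi(X_j)Y_j\,\boldsymbol\delta_{X_j},\qquad Z_q=H_q*Z,$$
where $\boldsymbol\delta_x$ is a point mass.

Split the dataset into a pilot batch and $\bar\alpha$ groups, all of size $\asymp m$. Split each group into a main batch of size $\asymp m$ and, for each level $\ell=0,\dots,L$, into $N+1$ small batches of size $\gtrsim m/\log^2m$.

The pilot pressure is $p=Z_K$, computed from the pilot batch. Let $\widehat u$ minimize
$$\sup_{\Omega_1}\big|\Delta p+\nabla\widehat u\cdot\nabla p+fe^{-\widehat u}\big| \tag{4}$$
to within $K^{-\alpha}$ over the ball $\|\widehat u\|_{C^\alpha(\mathbb R^d)}\le\|H\|_{L^1}R$. A measurable choice is obtained from a countable subset that is dense for uniform convergence of values and gradients on $\Omega_1$. Set $\widehat a=e^{\widehat u}$. It remains to estimate $b=a-\widehat a$.

### 4.2 A transport identity

For a point $x$, define the pilot flow line and its linearization by
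$$\dot z_t=\nabla p(z_t),\quad z_0=x,\qquad M_t=D^2p(z_t),\qquad\dot\Lambda_t=M_t\Lambda_t,\quad\Lambda_0=\mathrm{Id}.$$
Lemma A.3 allows us to fix a constant $T$ such that $\|H\|_{L^1}\det\Lambda_T\le2^{-\alpha-2}$ under the conditions of that lemma.

We correct the flow line using a frequency $k$ adapted to its speed:
$$v=\max\{|\nabla p(x)|,K^{-1}\},\qquad k=K(Kv)^{1/\alpha},\qquad\xi_t=\int_0^t(\nabla W_k-\nabla p)(z_s)\,ds .$$
Then $vk^{-\alpha}=\delta$. At level $\ell$, with $\lambda=\lambda_\ell$, define
$$g_t(y)=\lambda^{-d}H\big(\Lambda_t^{-1}(y-z_t)/\lambda\big),\qquad h_t(y)=g_t(y-\xi_t).$$
The chain rule gives $\partial_th_t+\{\nabla W_k(z_t)+M_t(y-z_t-\xi_t)\}\cdot\nabla h_t=0$. Hence
$$\nabla W\cdot\nabla h_t=-\partial_th_t+\Big(\Gamma_t+\sum_{i\ge0}\Pi_i\Big)\cdot\nabla h_t, \tag{5}$$
where
$$\Gamma_t(y)=\nabla W_k(y)-\nabla W_k(z_t)-M_t(y-z_t-\xi_t),\qquad\Pi_i=\nabla(W_{2^{i+1}k}-W_{2^ik}).$$

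For a test function $V$ supported in $\Omega_1$, the weak form of (1) shows that
$$Q(V):=\int fV+\int W\,\nabla\cdot(\widehat a\nabla V)=\int b\,\nabla w\cdot\nabla V. \tag{6}$$
If the $h_t$ are supported in $\Omega_1$, multiplying (5) by $b$ and integrating yields
$$\int bh_0=Q\Big(\int_0^Th_t\,dt\Big)+\int bh_T-\int_0^T\!\!\int b\Big(\Gamma_t+\sum_{i\ge0}\Pi_i\Big)\cdot\nabla h_t\,dy\,dt. \tag{7}$$
The left side is $b(x)+O(\lambda^\alpha)$. We use (7) as a fixed point equation for $b$.

### 4.3 Recursive bias reduction

Work within one group. Define $\widehat Q$ by replacing $W$ with the main batch $Z$ in the definition of $Q$. At level $\ell$, replacing $W$ with $Z$ in the first $N$ small batches gives independent estimates $\widehat\xi^{\,1}_t,\dots,\widehat\xi^{\,N}_t$ of $\xi_t$. The last small batch gives $\widehat\Gamma_t$ and $\widehat\Pi_i$ in the same way. Put
$$\widehat h_t=\sum_{j=0}^N\frac{(-1)^j}{j!}D^jg_t\big[\widehat\xi^{\,1}_t,\dots,\widehat\xi^{\,j}_t\big].$$
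Starting from $B_{-1}=0$, define for $x\in\mathbb R^d$
$$B_\ell(x)=\widehat Q\Big(\int_0^T\widehat h_t\,dt\Big)+\int B_{\ell-1}\widehat h_T-\int_0^T\!\!\int\Big(B_{\ell-1}\widehat\Gamma_t+\sum_{i=0}^{\ell-1}B_{\ell-1-i}\widehat\Pi_i\Big)\cdot\nabla\widehat h_t\,dy\,dt. \tag{8}$$
The last sum pairs high frequencies of the pressure with coarse estimates of $b$. This prevents two large variances from multiplying.

Finally, regard (2) as a function of the $2r$ increments $b(x_j)$ and $w(x_j)-p(x_j)$. Their level-$\ell$ estimates are $B_\ell(x_j)$ and $Z_{1/\lambda_\ell}(x_j)-p(x_j)$, the latter from the main batch. Estimate a product of $j\le\bar\alpha$ increments by
$$\sum_{\ell_1+\dots+\ell_j\le L}\ \prod_{i=1}^j\big(B^{(i)}_{\ell_i}-B^{(i)}_{\ell_i-1}\big), \tag{9}$$
where $\ell_i\ge0$, $B^{(i)}_\ell$ is the level-$\ell$ estimate of the $i$th factor from group $i$, and $B^{(i)}_{-1}=0$.

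> **Algorithm 1 (Bias-reduced prior learning).**
>
> **Input:** datasets $S_1,\dots,S_n$, a functional $F$, and $L$ satisfying (3).
>
> For each dataset $S$:
> 1. Compute $p$ and $\widehat u$. If $\|p\|_{C^2}$ exceeds the constant $C_0$ of Lemma A.3, set $\widetilde F(S)=0$ and skip steps 2 and 3.
> 2. Run (8) for $\ell=0,\dots,L$ in each group.
> 3. Expand $F$ to order $\bar\alpha$ in the increments and replace each nonconstant monomial with (9). Call the result $\widetilde F(S)$.
>
> **Output:** $\widehat F=n^{-1}\sum_i\widetilde F(S_i)$.

**Theorem 4.1.** *Under Assumption 2.1, there are $A$ and $m_0$ such that, for $m\ge m_0$, $L$ satisfying (3), and every $u\in\mathcal U$,*
$$|\mathbb E_u\widetilde F-F(u)|\le C_r\|\Phi\|\lambda_L^\alpha,\qquad(\mathbb E_u\widetilde F^2)^{1/2}\le C_r\|\Phi\|\big(1+m^{-1/2}\lambda_L^{-\kappa}\big).$$

Apart from the constant term, these are the bias and standard deviation of a linear kernel estimator of a second derivative. They hold for the nonlinear inverse map down to the bandwidth $\delta(\log m)^A$.

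## 5 Concluding Remarks

Historical data can determine a prior far more accurately than any of the coefficients that generated them. For Darcy flow, the limit is set by the accuracy with which one dataset locates its flow lines.

Our rate is sharp for worst-case pointwise loss, and we do not determine the sharp exponent for integrated loss. The upper bound covers domains with corners, while the lower bounds require Assumption 2.3. The constants in Corollary 3.2 depend on $r$, so that result does not cover new tasks whose size grows with $m$. Algorithm 1 uses $\alpha$ and $R$, and we make no claim about its computational cost. Whether likelihood-based prior learning attains the same rate remains open.

## A Additional Results

We use the maximum principle, the interior Schauder estimates, and the global Hölder estimate for divergence-form equations on Lipschitz domains (Gilbarg and Trudinger, 2001, Chapters 3, 6 and 8). Equation (1) is equivalent to
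$$\Delta w+\nabla u\cdot\nabla w=-fe^{-u}. \tag{10}$$

**Lemma A.1.** *There are $c_0>0$ and a compact $\Omega_1\subset\Omega$ such that $w_u\ge4c_0$ on $\Omega_0$ and $\{w_u\ge c_0\}\subset\Omega_1$ for all $u\in\mathcal U$. Moreover, $\|\chi w_u\|_{C^{\alpha+1}}\lesssim1$.*

*Proof.* We have $w_u\ge0$. For small fixed $c,\rho>0$ and $x\in\Omega_0$, the function $c(\rho^2-|y-x|^2)$ is a subsolution of (10) on $\mathbb B(x,\rho)$. This gives the lower bound. The global Hölder estimate gives $w_u\lesssim\mathrm{dist}(\cdot,\partial\Omega)^{s}$ for some $s>0$, which provides $\Omega_1$. The last claim is the interior Schauder estimate for (10). ∎

The pressure has only $\alpha+1$ derivatives. The next lemma recovers one more after integration along the flow.

**Lemma A.2.** *For all large $q$, the following hold on $\Omega_1$.*

*(a) With $u_q=H_q*u$, we have $|\Delta W_q+\nabla w\cdot\nabla u_q+fe^{-u}|\lesssim q^{-\alpha}$.*

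*(b) There are vector fields $\eta_q,\zeta_q$ such that*
$$\nabla(W-W_q)=(\nabla w\cdot\nabla)\eta_q+\zeta_q,\qquad|\eta_q|+|\zeta_q|\lesssim q^{-\alpha-1},\qquad|\nabla\eta_q|\lesssim q^{-\alpha}.$$

*Proof.* Let $P$ be a smooth compactly supported kernel whose moments of orders $1,\dots,\bar\alpha$ vanish, and put $P_q=q^dP(q\,\cdot)$. Then
$$P_q*(\nabla W\cdot\nabla u)-\nabla W\cdot\nabla(P_q*u)=O(q^{-\alpha}). \tag{11}$$
Indeed, the left side at $y$ equals
$$\int P_q(z)\{\nabla W(y-z)-\nabla W(y)\}\cdot\nabla u(y-z)\,dz.$$
The expression in braces is a polynomial in $z$ without constant term, plus $O(|z|^\alpha)$. The last factor is a polynomial plus $O(|z|^{\alpha-1})$. Their product is a polynomial of degree below $\alpha$ without constant term, plus $O(|z|^\alpha)$. This proves (11). Part (a) follows from (10) with $P=H$.

The function $H_2-H$ is radial with integral zero. It therefore equals $\Delta G$ for a smooth radial $G$ supported in the unit ball. Taking Fourier transforms shows that the moments of $G$ of orders $0,\dots,\bar\alpha$ vanish. By (10) and (11),
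$$\nabla(W_{2q}-W_q)=q^{-1}(\nabla G)_q*\Delta W=(\nabla w\cdot\nabla)\big\{-q^{-1}(\nabla G)_q*u\big\}+O(q^{-\alpha-1}).$$
The field in braces is $O(q^{-\alpha-1})$ and its gradient is $O(q^{-\alpha})$. Summing over $q,2q,4q,\dots$ proves (b). ∎

Call the pilot *accurate* if $\|D^j(p-W_K)\|_\infty\le K^{j-\alpha-2}\log^2m$ for $j=0,1,2$.

**Lemma A.3.** *The pilot is accurate with probability at least $1-C\exp(-c\log^4m)$. For large $m$, an accurate pilot satisfies*
$$\|p\|_{C^2}\le C_0,\qquad\|p-W\|_{C^1}\lesssim K^{-\alpha},\qquad\|D^2(p-W)\|_\infty\lesssim K^{1-\alpha}.$$
*In that case, for every $x$ with $w(x)\ge2c_0$ and all $t\ge0$,*
$$W(z_t)\ge w(x)-K^{-1},\qquad|b(x)|\lessapprox K^{-\alpha},\qquad\det\Lambda_t\lesssim e^{-ct}.$$

*Proof.* Each entry of $D^jp(y)$ is an average of $\asymp m$ independent variables with variance $\lesssim K^{d+2j}$ and Bernstein scale $\lesssim K^{d+j}$. The accuracy threshold equals $K^{j+d/2}m^{-1/2}\log^2m$. Bernstein's inequality gives the claimed probability at one point. On the event $\max_j|Y_j|\le m$, all relevant Lipschitz constants are polynomial in $m$. A union bound over a grid of polynomial size then gives the uniform statement. The three norm bounds follow from $W\in C^{\alpha+1}$.

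Since $p(z_t)$ is nondecreasing, $W(z_t)\ge w(x)-2\|p-W\|_\infty$. In particular, $z_t$ stays in $\Omega_1$.

By Lemma A.2(a), the residual (4) of $u_K$ is $\lessapprox K^{-\alpha}$, so the same is true of $\widehat u$. Subtract the two residuals and put $s_t=(\widehat u-u_K)(z_t)$. The mean value theorem gives
$$|\dot s_t-c_ts_t|\lessapprox K^{-\alpha},\qquad c_t\ge c>0.$$
As $s_t$ is bounded on $[0,\infty)$, variation of constants gives $|s_0|\lessapprox K^{-\alpha}$. Together with $|u_K-u|\lesssim K^{-\alpha}$, this bounds $b(x)$.

Finally, the residual bound for $\widehat u$ gives
$$\log\det\Lambda_t=\int_0^t\Delta p(z_s)\,ds\le\widehat u(x)-\widehat u(z_t)-ct.\qquad∎$$

For the lower bounds we prescribe the pressure and solve for the coefficient. Under Assumption 2.3, take $x_*=0$ and write $a_*=e^{u_*}$.

**Lemma A.4.** *There are $r_0,\epsilon_0>0$ with the following property. Let $w=w_*+\psi$, where $\psi\in C_c^\infty(\mathbb B(0,r_0))$ and $\|\psi\|_{C^{\alpha+2}}\le\epsilon_0$. Let $\varphi_t$ be the flow of $\nabla w$, and put*
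$$J_t=\det D\varphi_t=\exp\int_0^t\Delta w\circ\varphi_s\,ds,\qquad\mathcal Sg=\int_0^\infty(g\circ\varphi_t)J_t\,dt.$$
*Then $\|D\varphi_t\|_{C^\alpha(\overline\Omega)}\lesssim e^{-ct}$, and $w=w_u$ for the element $u\in\mathcal U$ given by*
$$e^u=\mathcal Sf=a_*+\mathcal S\big(\nabla\cdot(a_*\nabla\psi)\big). \tag{12}$$

*Proof.* The origin is the maximum of $w_*$. Choose $r_0,\epsilon_0$ so that $D^2w\le-c\,\mathrm{Id}$ on $\mathbb B(0,2r_0)$. This ball is forward invariant. So is $\overline\Omega$, by Hopf's lemma. Outside $\mathbb B(0,r_0)$ we have $|\nabla w|=|\nabla w_*|\ge c$, so every trajectory enters the ball within a bounded time.

Inside the ball the flow contracts exponentially. The field $\nabla w$ is bounded in $C^{\alpha+1}$, so differentiating the variational equation and applying Gronwall's inequality gives the bound on $D\varphi_t$. Thus $\mathcal S$ is bounded on $C^\alpha(\overline\Omega)$, uniformly in $\psi$.

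Liouville's identity $\nabla\cdot\{(g\circ\varphi_t)J_t\nabla w\}=\partial_t\{(g\circ\varphi_t)J_t\}$ gives $-\nabla\cdot(\mathcal Sg\,\nabla w)=g$. Both expressions in (12) therefore solve $-\nabla\cdot(a\nabla w)=f$. Their difference $\widetilde a$ satisfies $\widetilde a=(\widetilde a\circ\varphi_t)J_t\to0$, so they agree.

Lastly, $\|e^u-a_*\|_{C^\alpha(\overline\Omega)}\lesssim\epsilon_0$. Applying a bounded extension operator to $u-u_*$ shows that $u\in\mathcal U$ when $\epsilon_0$ is small. ∎

## B Proof Details

### Proof of Theorem 4.1 (Bias and Variance for One Task)

In Steps 1–6 we condition on an accurate pilot. Expectations and the root mean square $\|\cdot\|_{\mathbb P}$ refer to the remaining batches. Put $\vartheta=(\log m)^{-A}$, so that $\delta/\lambda_\ell\le\vartheta$ for $\ell\le L$. The powers of $\log m$ hidden in $\lessapprox$ never depend on $A$. We choose $A$ large, and then $m_0$.

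If a random function $\psi$ is independent of the batch $I$, then
$$\|\langle Z-W,\psi\rangle\|_{\mathbb P}^2\lesssim|I|^{-1}\int\|\psi(y)\|_{\mathbb P}^2\,dy. \tag{13}$$

The matrices $\Lambda_t^{\pm1}$ are bounded on $[0,T]$. Choose $C_1$ so that $g_t$ is supported in $\mathbb B(z_t,(C_1-1)\lambda)$, and put $\mathcal T_t=\mathbb B(z_t,C_1\lambda)$. By Lemma A.3, if $w(x)\geq 2c_0$ then $w\ge w(x)-C_2/K$ on $\mathcal T_t$. Define
$$O_\ell=\{w\ge4c_0-C_2(L-\ell)/K\},\qquad-1\le\ell\le L.$$
Since $L\lesssim\log m$, we have $\Omega_0\subset O_L\subset\dots\subset O_{-1}\subset\{w\ge2c_0\}$.

Fix $0\le\ell\le L$ and $x\in O_\ell$. Then $\mathcal T_t\subset O_{\ell-1}\subset\Omega_1$, and $K\le k\lesssim K^{1+1/\alpha}$.

**Step 1 (Averaging along the flow line).** The curve $(z_t)_{t\le T}$ spends time $\lesssim1/(kv)$ in any ball of radius $1/k$. This is trivial if $v=1/K$, because then $kv=1$. Otherwise, $\ddot z_t=M_t\dot z_t$ shows that $|\dot z_t|\asymp v$ and that the direction of $\dot z_t$ turns at a bounded rate. Hence $[0,T]$ splits into boundedly many intervals, on each of which the curve advances in a fixed direction at speed $\gtrsim v$. The claim follows.

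For $q\ge k$, put $\Theta(y)=\int_0^T|\nabla H_q(z_t-y)|\,dt$. Then $\|\Theta\|_{L^1}\lesssim q$ and $\|\Theta\|_\infty\lesssim q^{d+1}/(kv)$. Since $kv=(k/K)^{\alpha+1}$ and $\alpha>d+1$,
$$m^{-1/2}\|\Theta\|_{L^2}\lesssim\delta\,(q/k)^{1+d/2}(k/K)^{(d+1-\alpha)/2}\le\delta\,(q/k)^{\kappa}.$$
Taking $q=k$ in this bound and using (13) gives $\|\widehat\xi^{\,j}_t-\xi_t\|_{\mathbb P}\lessapprox\delta$.

Next, let $\Xi_t(y)$ be a random vector field independent of a small batch $Z$, with $\|\Xi_t(y)\|_{\mathbb P}\le\lambda^{-d}\mathbf 1_{\mathcal T_t}(y)$. Then
$$\Big\|\int_0^T\!\!\int\Xi_t\cdot\nabla(Z_q-W_q)\,dy\,dt\Big\|_{\mathbb P}\lessapprox\delta\,(q/k)^\kappa. \tag{14}$$
Indeed, the integral is $\langle Z-W,\psi\rangle$, where $\|\psi(\cdot)\|_{\mathbb P}\le\Theta*\lambda^{-d}\mathbf 1_{\mathbb B(0,C_1\lambda)}$ by Minkowski's inequality. Now apply (13) and Young's inequality.

**Step 2 (The shift and the transport error).** For $q\ge K$ and $t\le T$, Lemmas A.2(b) and A.3 give
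$$\int_0^t\nabla(W-W_q)(z_s)\,ds=\eta_q(z_t)-\eta_q(x)+\int_0^t\big\{((\nabla w-\nabla p)\cdot\nabla)\eta_q+\zeta_q\big\}(z_s)\,ds=O(\delta).$$
Use this with $q=K$ and $q=k$, together with $|\nabla(W_K-p)|\le\delta\log^2m$ and Step 1. We obtain
$$|\xi_t|+\|\widehat\xi^{\,j}_t\|_{\mathbb P}\lessapprox\delta. \tag{15}$$

On $\mathcal T_t$ we have $|\nabla w|\lesssim v$. Since $1/k\le v$, Lemma A.2(b) gives, on $\mathcal T_t$,
$$|\nabla(W-W_{2^ik})|+|\Pi_i|\lesssim v(2^ik)^{-\alpha}=\delta2^{-\alpha i}. \tag{16}$$

Since $W$ is bounded in $C^3$, Taylor's formula gives $|\Gamma_t|\lessapprox\lambda^2+\lambda K^{1-\alpha}+\delta$ on $\mathcal T_t$. Applying (13) to $D^2(Z_k-W_k)$ gives, on the same set,
$$\|\widehat\Gamma_t-\Gamma_t\|_{\mathbb P}\lessapprox\lambda k^\kappa m^{-1/2}+\delta\lesssim\lambda K^{\kappa/\alpha-\alpha}+\delta.$$
Because $\alpha^2>\kappa$, it follows that
$$|\Gamma_t(y)|+\|\widehat\Gamma_t(y)\|_{\mathbb P}\lessapprox\vartheta\lambda,\qquad y\in\mathcal T_t. \tag{17}$$

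**Step 3 (The test functions).** For $i\le2$ and $j\le N+1$, the derivative bounds on $H$ imply
$$\|D^{i+j}g_t\|_\infty/j!\lesssim\lambda^{-d-i}(CN/\lambda)^j.$$
For large $A$, (15) makes both $CN|\xi_t|/\lambda$ and $CN\|\widehat\xi^{\,j}_t\|_{\mathbb P}/\lambda$ at most $1/\log m$. In particular, $h_t$ and $\widehat h_t$ are supported in $\mathcal T_t$, and (7) holds.

By independence, $\bar h_t:=\mathbb E\widehat h_t$ is the Taylor polynomial of $g_t(\cdot-\xi_t)$ of degree $N$ in $\xi_t$. Summing a geometric series and bounding the Taylor remainder gives, for $i\le2$,
$$\|D^i(\widehat h_t-g_t)(y)\|_{\mathbb P}+|D^i(h_t-g_t)(y)|\lessapprox(\delta/\lambda)\lambda^{-d-i}, \tag{18}$$
$$|D^i(h_t-\bar h_t)(y)|\lesssim(\log m)^{-N}\lambda^{-d-i}. \tag{19}$$
Thus $\|D^i\widehat h_t(y)\|_{\mathbb P}\lesssim\lambda^{-d-i}$, with no logarithmic factor. Also, by the choice of $T$,
$$\int\|\widehat h_T(y)\|_{\mathbb P}\,dy\le2^{-\alpha-2}+\theta.$$
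Here and in Steps 4 and 5, $\theta$ denotes a quantity with $\theta\lessapprox\vartheta$.

**Step 4 (Bias).** Let $\beta_\ell=\sup_{O_\ell}|\mathbb EB_\ell-b|$. Lemma A.3 gives $\beta_{-1}\lessapprox K^{-\alpha}$.

The function $b$ is bounded in $C^\alpha$, so $\int bh_0=b(x)+O(\lambda^\alpha)$. The factor $(\log m)^{-N}$ in (19) decays faster than every power of $m$. We may therefore replace $h_t$ with $\bar h_t$ on the right side of (7), at a cost $O(\lambda^\alpha)$.

In each term of (8), the factors use disjoint batches, so the expectation factorizes. Subtract (7) from this expectation. The $Q$ terms cancel, and (16) and (17) yield
$$\beta_\ell\le C\lambda_\ell^\alpha+2^{-\alpha-2}\beta_{\ell-1}+\theta\sum_{i=0}^{\ell}2^{-\alpha i}\beta_{\ell-1-i}. \tag{20}$$
The term $i=\ell$ accounts for the tail $\sum_{i\ge\ell}\Pi_i=\nabla(W-W_{2^\ell k})$, which (8) omits.

**Step 5 (Second moment).** Let $s_\ell=\sup_{x\in O_\ell}\|B_\ell(x)\|_{\mathbb P}$. Write $V=\int_0^Th_t\,dt$ and $\widehat V=\int_0^T\widehat h_t\,dt$. The main batch has size $\asymp m$, so (13) and Step 3 give
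$$\|\widehat Q(\widehat V)-Q(\widehat V)\|_{\mathbb P}\lesssim m^{-1/2}\lambda^{-\kappa}=K^{-\alpha}2^{\kappa\ell}.$$
By (6) and (18),
$$\|Q(\widehat V)-Q(V)\|_{\mathbb P}\lessapprox K^{-\alpha}\delta\lambda^{-2}=K^{1-2\alpha}2^{2\ell},$$
which is of smaller order. By (7), (16) and (17), $|Q(V)|\lessapprox K^{-\alpha}$.

For the term of (8) containing $\widehat\Pi_i$, write $\widehat\Pi_i=\Pi_i+(\widehat\Pi_i-\Pi_i)$. Bound the first part by (16). Bound the second by (14), with $\Xi_t$ proportional to $B_{\ell-1-i}\nabla\widehat h_t$. The total is at most $\theta2^{\kappa i}s_{\ell-1-i}$. The remaining terms are bounded by independence, Step 3 and (17). Hence
$$s_\ell\le CK^{-\alpha}(2^{\kappa\ell}+\log^Cm)+2^{-\alpha-2}s_{\ell-1}+\theta\sum_{i=0}^{\ell-1}2^{\kappa i}s_{\ell-1-i}. \tag{21}$$

By (20) and (21), both sequences $t_\ell=\beta_\ell/\lambda_\ell^\alpha$ and $t_\ell=s_\ell/(K^{-\alpha}2^{\kappa\ell})$ satisfy $t_{-1}\lessapprox1$ and
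$$t_\ell\le C(1+2^{-\ell}\log^Cm)+\tfrac14t_{\ell-1}+2^\alpha\theta\sum_{j=-1}^{\ell-1}t_j.$$
For large $A$ we have $2^\alpha\theta(L+1)\le1/4$, so induction gives $\max_\ell t_\ell\lessapprox1$. Enlarging $A$ makes the last term at most one. A second induction gives $t_\ell\lesssim1+2^{-\ell}\log^Cm$. Therefore, for $x\in\Omega_0$ and $-1\le\ell\le L$,
$$|\mathbb EB_\ell(x)-b(x)|\lessapprox K^{-\alpha}2^{-\alpha\ell},\qquad\|B_\ell(x)\|_{\mathbb P}\lessapprox K^{-\alpha}2^{\kappa\ell}. \tag{22}$$
By (3), both bounds hold with $\lesssim$ at $\ell=L$.

**Step 6 (Smooth functionals).** The estimates of the pressure increments also satisfy (22), including its sharper form at $\ell=L$. This follows from (13) and $W\in C^{\alpha+1}$.

All increments are $\lessapprox K^{-\alpha}$. The Taylor remainder of $F$ is thus $\lessapprox C_r\|\Phi\|K^{-\alpha(\bar\alpha+1)}$. This is $O(C_r\|\Phi\|\lambda_L^\alpha)$, because $\bar\alpha>\alpha$ and $\lambda_L\ge K^{-\alpha-1}$.

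For a monomial of degree one, (9) is the level-$L$ estimate, which has the required bounds. Now consider a product $y_1\cdots y_j$ of $j\ge2$ increments. Write $y_i=\sum_{\ell=0}^{L+1}y_{i,\ell}$, where
$$y_{i,\ell}=\mathbb E\big(B^{(i)}_\ell-B^{(i)}_{\ell-1}\big)\ \ (\ell\le L),\qquad y_{i,L+1}=y_i-\mathbb EB^{(i)}_L .$$
By (22), $|y_{i,\ell}|\lessapprox K^{-\alpha}2^{-\alpha\ell}$. The groups are independent, so the expectation of (9) is the expanded product with the terms $\ell_1+\dots+\ell_j>L$ removed.

There are at most $(L+2)^j\lessapprox1$ terms. Hence (9) has bias $\lessapprox K^{-j\alpha}2^{-\alpha L}$ and root mean square $\lessapprox K^{-j\alpha}2^{\kappa L}$. The spare factor $K^{-\alpha}$ absorbs the logarithms. The Taylor coefficients are at most $C_r\|\Phi\|$, so both claims hold conditionally on an accurate pilot.

**Step 7 (Inaccurate pilots).** If $\|p\|_{C^2}>C_0$, the statistic is zero. Otherwise, all frequencies in (8) are at most $m^C$. The same is true of the conditional root mean squares of $\widehat\xi^{\,j}_t$, $\widehat\Pi_i$ and $\widehat\Gamma_t\mathbf 1_{\mathcal T_t}$, uniformly in $x\in\mathbb R^d$. Thus $\|D^i\widehat h_t(y)\|_{\mathbb P}\le\exp(C\log^2m)$ for $i\le2$.

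Iterating (8) over $L+1\lesssim\log m$ levels gives $\|\widetilde F\|_{\mathbb P}\le C_r\|\Phi\|\exp(C\log^3m)$. Inaccurate pilots have probability at most $C\exp(-c\log^4m)$, so their contribution to both moments is smaller than every power of $1/m$. ∎

### Proof of Theorem 2.2 (Upper Bound)

For $m<m_0$, use the estimator zero. Otherwise the variables $\widetilde F(S_i)$ are independent and identically distributed. Theorem 4.1 bounds the root mean squared error of their average by
$$C_r\|\Phi\|\big\{\lambda_L^\alpha+n^{-1/2}+(nm)^{-1/2}\lambda_L^{-\kappa}\big\}.$$
Choose $2^L$ as close to $n^{1/(2\alpha+4+d)}$ as (3) permits.

If neither constraint is active, the first and third terms are of order $(nm)^{-\gamma}$. If the lower constraint is active, the first term is $O((nm)^{-\gamma})$, and the third equals $n^{-1/2}K^{-\alpha}2^{\kappa L}\lesssim n^{-1/2}$. If the upper constraint is active, the third term is $O((nm)^{-\gamma})$, and the first is of order $m^{-(\alpha+1)\gamma}(\log m)^{A\alpha}$. ∎

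### Proof of Theorem 2.5 (Lower Bound)

Take $x_*=0$. We use Le Cam's two-point method. For each term of $\underline\varepsilon_{n,m}$, it suffices to find two environments whose means at $0$ differ by that order, and whose data laws are at total variation distance at most $1/2$. Below, $\epsilon>0$ is a small constant, and $\omega\in C_c^\infty(\mathbb B(0,1))$ equals one on $\mathbb B(0,1/2)$.

**Step 1 (Sampling of tasks).** Put weights $\frac12\pm cn^{-1/2}$ on $u_*$ and $u_*+\epsilon$, in the two possible orders. For small $c$, even the laws of $(u_1,\dots,u_n)$ are within distance $1/2$. The means differ by order $n^{-1/2}$.

**Step 2 (A family with two scales).** Choose a smooth function $h$ near $0$ with
$$\nabla\cdot(a_*\nabla h)=0,\qquad h(0)=0,\qquad|\nabla h(0)|=1.$$
To obtain it, solve the equation on a small ball with linear boundary values. Rescaling and the Schauder estimates show that the gradient at $0$ is nonzero when the ball is small. Then subtract a constant and normalize.

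For small $\rho$, $0<\lambda\le\rho$ and $\theta\in[-1,1]$, put
$$\psi_\theta(x)=\epsilon\theta\rho^{\alpha+1}h(x)\omega(x/\rho)+\epsilon\lambda^\alpha|x|^2\omega(x/\lambda).$$
Then $\|\psi_\theta\|_{C^{\alpha+2}}\lesssim\epsilon$. Lemma A.4 provides $u_\theta\in\mathcal U$, continuous in $\theta$, with pressure $w=w_*+\psi_\theta$. Define
$$\mathcal F(\theta)=\frac{u_\theta(0)-u_*(0)}{\epsilon\lambda^\alpha}.$$

Since $\partial_t\varphi_t(0)=D\varphi_t(0)\nabla w(0)$, the trajectory from $0$ stays within distance $C\epsilon\rho^{\alpha+1}<\rho/2$ of the origin. There, the first summand of $\psi_\theta$ is annihilated by $\nabla\cdot(a_*\nabla\,\cdot)$. The image of the second summand is $O(\epsilon\lambda^\alpha)$, is supported in $\mathbb B(0,\lambda)$, and equals $2d\,a_*(0)\epsilon\lambda^\alpha$ at $0$. Formula (12) therefore gives
$$|\mathcal F(\theta)|\le C\int_0^\infty e^{-ct}\mathbf 1\{|\varphi_t(0)|<\lambda\}\,dt\le C_3. \tag{23}$$
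For $\theta=0$ the trajectory is constant, so $\mathcal F(0)\ge c_1>0$.

Write $|\nabla w(0)|=\epsilon|\theta|\rho^{\alpha+1}=s\lambda$. For large $s$, we have $|\nabla w|\ge s\lambda/2$ on $\mathbb B(0,\lambda)$, and the oscillation of $w$ on that ball is $O(s\lambda^2)$. Along the trajectory, $w$ increases at rate $|\nabla w|^2$. The total time spent in the ball is thus $O(1/s)$. By (23), there is a constant $s_0$ such that
$$|\mathcal F(\theta)|\le c_1/2\quad\text{whenever }\ \epsilon|\theta|\rho^{\alpha+1}\ge s_0\lambda. \tag{24}$$

**Step 3 (Pooled measurements).** Take the point masses at $u_*$ and at $u_\theta$ with $\theta=0$ and $\lambda=\rho=c(nm)^{-1/(2\alpha+4+d)}$. The Kullback–Leibler divergence between the data laws is $\lesssim nm\lambda^{2\alpha+4+d}$, which is small for small $c$. The means differ by at least $c_1\epsilon\lambda^\alpha\asymp(nm)^{-\gamma}$.

**Step 4 (Saturation).** For an integer $k\ge1$ and a large constant $M$, take
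$$\rho=cm^{-1/(2\alpha+4+d)},\qquad\lambda=\frac{\epsilon\rho^{\alpha+1}}{Mk}.$$
By (24), $\mathcal F(0)-\mathcal F(\theta_1)\ge c_1/2$ at $\theta_1=s_0/(Mk)$.

Suppose a polynomial $P$ of degree at most $k$ were within $c_1/8$ of $\mathcal F$ on $[-1,1]$. Then $P(0)-P(\theta_1)\ge c_1/4$. Bernstein's inequality for polynomials gives $|P'|\le2k(C_3+c_1)$ on $[-\frac12,\frac12]$. These two bounds are incompatible when $M$ is large.

By the Hahn–Banach and Riesz theorems, there is a signed measure on $[-1,1]$ of total variation norm one that annihilates these polynomials and integrates $\mathcal F$ to at least $c_1/8$. Twice its positive and negative parts are probability measures $\nu_+$ and $\nu_-$. They have equal moments up to order $k$, and
$$\int\mathcal F\,d(\nu_+-\nu_-)\ge c_1/4. \tag{25}$$
Let $\mathscr E_\pm$ be the law of $u_\theta$ under $\nu_\pm$.

The pressure is affine in $\theta$, with slope $g=\epsilon\rho^{\alpha+1}h\,\omega(\cdot/\rho)$. Condition on the design of one task, and put $U^2=\sigma^{-2}\sum_{j\le m}g(X_j)^2$. The likelihood ratio of $\theta$ to $0$ is
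$$\exp(\theta U\zeta-\theta^2U^2/2)=\sum_{j\ge0}\frac{(\theta U)^j}{j!}\mathrm{He}_j(\zeta),$$
where $\zeta$ is standard normal under $\theta=0$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The squared $L^1$ distance between the two conditional mixtures is therefore at most
$$4\sum_{j>k}U^{2j}/j!\le4^{-k}e^{4U^2}.$$

Since $|g|\lesssim\rho^{\alpha+2}$ and $g$ is supported in $\mathbb B(0,\rho)$,
$$\mathbb Ee^{4U^2}\le(1+C\rho^{2\alpha+4+d})^m\le C.$$
The total variation distance for $n$ tasks is thus at most $Cn2^{-k}$. It is below $1/2$ for some $k\asymp\log(en)$. By (25), the means differ by at least a constant multiple of
$$\lambda^\alpha\asymp m^{-(\alpha+1)\gamma}\log^{-\alpha}(en).\qquad∎$$

### Proof of Theorem 2.7 (Non-identifiability)

Let $z_t$ be the trajectory of $\nabla w_*$ from $x$, and let $J^*_t$ be the corresponding Jacobian at $x$. The curve converges to $0$, and $w_*$ increases strictly along it. By (12),
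$$\pi(dt)=f(z_t)J^*_t\,dt/a_*(x)$$
is a probability measure on $(0,\infty)$ with positive density.

For large $t_0$, choose smooth probability densities $\omega_1,\dots,\omega_{m+1}$ supported in disjoint intervals near $t_0$. Since $d\ge2$, there are $\psi_j\in C_c^\infty(\mathbb B(0,r_0))$ with disjoint supports such that
$$\nabla\psi_j(z_t)=0,\qquad\Delta\psi_j(z_t)=\omega_j(t)\qquad\text{for all }t\ge0.$$
In normal coordinates $(t,y)$ around the curve, take $\omega_j(t)|y|^2/(2d-2)$ times a cutoff in $y$.

For small $s\in\mathbb R^{m+1}$, let $u_s\in\mathcal U$ have pressure $w_*+\sum_js_j\psi_j$. The trajectory from $x$ is unchanged, so (12) gives
$$u_s(x)-u_*(x)=\log\int\exp\Big(\sum_js_j\Psi_j(t)\Big)\pi(dt),\qquad\Psi_j(t)=\int_0^t\omega_j .$$
The derivative $\partial_{s_1}\cdots\partial_{s_{m+1}}u_s(x)$ at $s=0$ is the joint cumulant of $\Psi_1,\dots,\Psi_{m+1}$ under $\pi$.

As the intervals shrink to $t_0$, this cumulant tends to the $(m+1)$th cumulant of a Bernoulli variable with mean $q=\pi((t_0,\infty))$. The latter is $q+O(q^2)$, which is nonzero for large $t_0$. Fix choices for which the derivative is nonzero. Then, for small $\eta>0$,
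$$\sum_{\iota\in\{0,1\}^{m+1}}(-1)^{|\iota|}u_{\eta\iota}(x)\ne0.$$

Let the two environments be the laws of $u_{\eta\iota}$, with $\iota$ uniform on the vectors of even and of odd parity, respectively. Their means at $x$ differ. Any $m$ sensors meet at most $m$ of the supports, and any $m$ coordinates of $\iota$ are uniform under both environments. The data laws therefore coincide, with or without noise. ∎

### Proofs of Corollaries 3.1 and 3.2 (Moments and Prediction Functions)

For Corollary 3.1, apply Theorem 2.2 to $u(x)$ and $u(x)u(x')$. Clip the estimated means to $[-R,R]$ and subtract their product from the estimated second moment.

For Corollary 3.2, put
$$\mathcal L_y(u)=\exp\Big\{\sigma^{-2}\sum_{j\le r}\big(y_jw_u(x_j)-\tfrac12w_u(x_j)^2\big)\Big\},\qquad\tau_{\mathscr E}(y)=\frac{\int u(x)\mathcal L_y\,d\mathscr E}{\int\mathcal L_y\,d\mathscr E}.$$
By orthogonality of conditional expectation, the regret equals $\mathbb E|\widehat\tau(Y)-\tau_{\mathscr E}(Y)|^2$.

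Both integrands have the form (2), with $\|\Phi\|\le e^{C_r(1+|y|)}$. The denominator is at least $e^{-C_r(1+|y|)}$. Estimate both integrals by Theorem 2.2, truncate the estimated denominator from below at this bound, and take the ratio. Since $|\tau_{\mathscr E}|\le R$,
$$\mathbb E|\widehat\tau(y)-\tau_{\mathscr E}(y)|^2\le e^{C_r'(1+|y|)}\,\overline\varepsilon_{n,m}^{\,2}.$$
The vector $Y$ has uniformly Gaussian tails, so integration proves the upper bound.

For the lower bound, note that the density of $Y$ on $\{|y|\le1\}$ is bounded below, uniformly in $\mathscr E$. It suffices to check that the three pairs in the proof of Theorem 2.5 separate $\tau_{\mathscr E}(y)$, uniformly for $|y|\le1$, by the same order as the prior means. The two-point inequality can then be applied at each $y$ and integrated.

In Step 1, the posterior log-odds are bounded and differ by order $n^{-1/2}$. In Step 3, the environments are point masses, so posterior and prior means agree. In Step 4, $\mathcal L_y(u_\theta)$ varies with $\theta$ by a factor $1+O(\rho^{\alpha+2})$. By (23), the posterior means of $\mathcal F$ differ from its prior means by $O(\rho^{\alpha+2})$. Taking the constant in $\rho$ small, depending on $r$, preserves half of the gap in (25). ∎
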